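\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\fET}{f_{\mathrm{ET}}}

\title{\bf A Short Proof for Fair Classification\\ with Adversarial Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
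Celis, Mehrotra, and Vishnoi showed that a nearly optimal and nearly fair classifier can be learned even if an adversary rewrites the protected attributes of an $\eta$-fraction of the training set.
We give a short proof of their theorem, for the same optimization program and in full generality.
Apart from the classical Vapnik--Chervonenkis bound, the proof rests on one identity, which expresses the relative change in a conditional probability through a convex combination of two additive errors.
The identity is applied once from the true distribution to the observed one, and once in reverse.
The shorter proof also gives a stronger result: the bound on the fairness violation drops from $8\eta\tau/(\lambda-2\eta)$ to $6\eta\tau/\lambda$, and to $4\eta\tau/\lambda$ if one exponent is deleted from the program.
\end{abstract}

\section{Introduction}

Group fairness asks a classifier to perform comparably across the groups defined by a protected attribute.
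A learner can check this only against the attributes recorded in its training set, and these records may be mistaken or deliberately falsified.
Much of the work on this problem assumes that the errors are random~\cite{Lamy,Awasthi,CHKV21}.
Celis, Mehrotra, and Vishnoi~\cite{CMV} removed that assumption.

\paragraph{The perturbation model.}
In their $\eta$-Hamming model, an adversary inspects the whole training set and then changes the protected attributes of any $\eta$-fraction of it.
The learner competes with $f^\star$, the most accurate classifier in its class whose fairness on the true distribution is at least a threshold $\tau$.
The main theorem of \cite{CMV} analyzes a constrained empirical risk minimizer, assuming that a certain mass associated with $f^\star$ is at least $\lambda$ in every group.
Up to sampling error, the minimizer has excess error at most $2\eta$ and fairness at least $\tau-8\eta\tau/(\lambda-2\eta)$.

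\paragraph{Contributions.}
We reprove this theorem with a stronger fairness bound (Theorem~\ref{thm:main}).
The proof covers every linear-fractional metric, any number of groups, and classifiers that may read the protected attribute.
It uses no result from \cite{CMV}.
Its one outside ingredient is the textbook uniform convergence bound for unperturbed samples, on which the original proof also relies.
The argument further shows that a square in the program is unnecessary.
Removing it gives a better fairness guarantee than the refined program of \cite[Theorem~7.4]{CMV}, with none of that program's extra inputs (Corollary~\ref{cor:nosquare}).

\paragraph{Techniques.}
The overall plan is that of \cite{CMV}: show that $f^\star$ is feasible, and that all feasible classifiers are nearly fair.
Most of the original proof goes into comparing true fairness with observed fairness.
It defines a probabilistic notion of stability, and establishes it by bounding four probabilities separately, from above and from below.
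It then converts the observed mass constraint into a constraint on true masses, and expands the resulting product in the sampling error \cite[Definition~6.5 through Lemma~6.10]{CMV}.

Two observations replace these steps.
First, a conditional probability $a/(a+b)$ is the root of the linear equation $(1-t)a-tb=0$.
Errors of size $r$ in $a$ and $b$ enter this equation with weights $1-t$ and $t$, so together they contribute at most $r$.
Numerator and denominator therefore never need separate treatment.
Second, the estimate needs a mass lower bound under only one of the two distributions, and it does not matter which.
For $f^\star$ the assumption provides that bound under the true distribution.
For a feasible classifier the program provides it under the observed distribution.
Thus a single one-sided, deterministic inequality (Lemma~\ref{lem:transfer}) does both jobs.

\section{Related Work}

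The program, the theorem, and the plan of proof are due to \cite{CMV}, whose proof is the only earlier one we know.
The mass assumption comes from \cite{CHKV21}, which treats random flips and also estimates numerators and denominators separately.
The $2\eta$ accuracy argument is that of Bshouty, Eiron, and Kushilevitz~\cite{BEK} for learning with nasty noise, and we keep it unchanged.

Several works bound the \emph{additive} effect of corruption on group rates.
Wang et al.~\cite[Theorem~1]{Wang} do so in terms of the total variation distance between true and noisy group distributions.
Konstantinov and Lampert~\cite{KL} and Blum et al.~\cite{Blum} do so for demographic parity and equal opportunity under malicious noise.
Behind such bounds is the folklore fact that conditioning on an event inflates total variation distance by at most the order of the inverse probability of the event; see, e.g., \cite[Section~7]{AT}.
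Lemma~\ref{lem:transfer} is a multiplicative form of that fact, and replacing a ratio by a parametrized linear equation is a standard device in fractional programming~\cite{Dinkelbach}.
We claim neither idea as new.
Our contribution is to see that, used in both directions, they make the stability analysis unnecessary and improve its conclusion.

\section{Model}

We follow the setting of \cite{CMV}.
A sample $(x,y,z)\in\cX\times\{0,1\}\times[p]$ consists of features, a label, and a protected attribute.
The true distribution of samples is $\cD$, and $\cF\subseteq\{0,1\}^{\cX\times[p]}$ is a class of classifiers.
For a distribution $P$ on samples, write $\Err_P(f):=P(M(f))$, where $M(f):=\{f(X,Z)\ne Y\}$.
We make the usual measurability assumptions.

\begin{definition}[\bf Linear-fractional metrics \cite{CHKV19}]
A metric is specified by events $\cE(f)$ and $\cE'(f)$, where membership of $(x,y,z)$ in each is determined by that sample and the prediction $f(x,z)$.
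For $\ell\in[p]$, let
\[
A_\ell(f):=\cE(f)\cap\cE'(f)\cap\{Z=\ell\},\qquad
B_\ell(f):=\cE(f)^{c}\cap\cE'(f)\cap\{Z=\ell\}.
\]
Under $P$, the performance of $f$ on group $\ell$ and the fairness of $f$ are
\[
q^P_\ell(f):=P[\cE(f)\mid \cE'(f),Z=\ell]=\frac{P(A_\ell(f))}{P(A_\ell(f))+P(B_\ell(f))},
\qquad
\Omega_P(f):=\frac{\min_\ell q^P_\ell(f)}{\max_\ell q^P_\ell(f)}.
\]
\end{definition}

\noindent
Statistical rate, false-positive rate, and false-discovery rate all have this form.

\paragraph{$\eta$-Hamming model.}
A set $S$ of $N$ independent samples is drawn from $\cD$.
An all-knowing, computationally unbounded adversary changes the protected attributes of at most $\eta N$ of them, producing $\hS$.
We write $D$ and $\hD$ for the empirical distributions of $S$ and $\hS$.

\paragraph{Learning model.}
Fix $\tau\in(0,1]$, and let $f^\star$ minimize $\Err_\cD$ over $\{f\in\cF:\Omega_\cD(f)\ge\tau\}$.
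From $\hS$, the learner must find $f\in\cF$ with $\Err_\cD(f)\le\Err_\cD(f^\star)+\eps$ and $\Omega_\cD(f)\ge\tau-\nu$, for given $\eps,\nu\in(0,1)$.

\section{Theoretical Results}

\subsection{The Optimization Framework and Its Guarantees}

\begin{assumption}\label{asmp}
The learner knows a constant $\lambda>0$ with $\cD(A_\ell(f^\star))\ge\lambda$ for every $\ell\in[p]$.
\end{assumption}

\begin{definition}[\bf Error-tolerant program {\cite[Definition~4.1]{CMV}}]
For a parameter $\Delta>0$, put
\[
r:=\eta+\Delta,\qquad \kappa:=\frac{\lambda-r}{\lambda+r}.
\]
The error-tolerant program is
\begin{equation}\label{prog}
\min_{f\in\cF}\ \Err_{\hD}(f)\quad\text{s.t.}\quad
\Omega_{\hD}(f)\ge\kappa^2\tau
\quad\text{and}\quad
\hD(A_\ell(f))\ge\lambda-r\ \text{ for all }\ell\in[p].
\end{equation}
\end{definition}

\begin{theorem}[\bf Main result]\label{thm:main}
Let Assumption~\ref{asmp} hold, and let $\cF$ have VC dimension at most $d$, where $d\ge1$.
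Let $\eta,\Delta>0$ satisfy $r=\eta+\Delta<\lambda/2$, let $\delta\in(0,1)$, and let
\begin{equation}\label{eq:N}
N\ \ge\ \frac{64}{\Delta^2}\left(d\ln\frac{128d}{\Delta^2}+\ln\frac{24p}{\delta}\right).
\end{equation}
Against any $\eta$-Hamming adversary, with probability at least $1-\delta$, Program~\eqref{prog} is feasible and each optimal solution $\fET$ satisfies
\begin{equation}\label{eq:guarantee}
\Err_\cD(\fET)-\Err_\cD(f^\star)\le 2r
\qquad\text{and}\qquad
\Omega_\cD(\fET)\ge\tau-\frac{6r\tau}{\lambda}.
\end{equation}
In particular, let $\eta\in(0,\lambda/2)$, $\eps>2\eta$, and $\nu>8\eta\tau/(\lambda-2\eta)$.
Then every $\Delta$ with
\begin{equation}\label{eq:Delta}
0<\Delta\le\frac{\lambda m}{6},\qquad
m:=\min\left\{\eps-2\eta,\ \ \nu-\frac{8\eta\tau}{\lambda-2\eta},\ \ \lambda-2\eta\right\},
\end{equation}
is admissible, and \eqref{eq:guarantee} gives $\Err_\cD(\fET)-\Err_\cD(f^\star)\le\eps$ and $\Omega_\cD(\fET)\ge\tau-\nu$.
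\end{theorem}

\noindent
The last assertion is \cite[Theorem~4.3]{CMV}, with its $\Delta=O(m)$ and $N=\mathrm{poly}(d,1/\Delta,\log(p/\delta))$ made explicit.
The proof in \cite{CMV} takes $\Delta$ to be $(\lambda-2\eta)^2/96$ times the smaller of the first two entries of $m$.
That value lies in the range \eqref{eq:Delta}.

\subsection{Proof Overview of Theorem~\ref{thm:main}}

Call two distributions $P$ and $Q$ \emph{$r$-close} if $|P(T)-Q(T)|\le r$ for each event $T$ of the form $M(f)$, $A_\ell(f)$, or $B_\ell(f)$, with $f\in\cF$ and $\ell\in[p]$.
This relation is symmetric.
Randomness and the adversary enter only in showing that $\cD$ and $\hD$ are $r$-close (Lemma~\ref{lem:close}).
Step~1 compares fairness under any two $r$-close distributions.
Step~2 applies the comparison to $(\cD,\hD)$ and then to $(\hD,\cD)$.

\section{Proofs}

\subsection{Preliminaries: Uniform Convergence}

We use the Vapnik--Chervonenkis inequality~\cite{VC}, in the form of \cite[Theorem~12.5]{DGL}, and Sauer's lemma~\cite{Sauer}.

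\begin{fact}\label{fact:vc}
If a family $\cT$ of events cuts out at most $K$ different subsets from any $N$ points, then
\[
\Pr\Big[\sup_{T\in\cT}|D(T)-\cD(T)|>\Delta\Big]\le 8Ke^{-N\Delta^2/32}.
\]
A class of VC dimension at most $d$ labels any $N$ points in at most $(N+1)^d$ ways.
\end{fact}

\begin{lemma}\label{lem:close}
Under \eqref{eq:N}, with probability at least $1-\delta$, the distributions $\cD$ and $\hD$ are $r$-close.
\end{lemma}

\begin{proof}
As $f$ ranges over $\cF$, the events $M(f)$, $A_\ell(f)$, and $B_\ell(f)$ form $2p+1$ families.
In each family, the subset cut out of $N$ points is determined by the predictions of $f$ on them.
By Fact~\ref{fact:vc}, $\cD$ and $D$ are therefore $\Delta$-close except with probability $24p\,(2N)^de^{-N\Delta^2/32}$.
This is at most $\delta$ by \eqref{eq:N}, because $\ln u\le u/v+\ln v$ with $u=2N$ and $v=128d/\Delta^2$ gives $d\ln(2N)\le N\Delta^2/64+d\ln(128d/\Delta^2)$.
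Finally, $S$ and $\hS$ differ in at most $\eta N$ samples, so $|D(T)-\hD(T)|\le\eta$ for every event $T$.
\end{proof}

\subsection{Step 1: Comparing Fairness under Close Distributions}

\begin{lemma}\label{lem:transfer}
Let $P$ and $Q$ be $r$-close, and let $f\in\cF$ satisfy $P(A_\ell(f))\ge\alpha>r$ for all $\ell\in[p]$.
Then
\[
\Omega_Q(f)\ \ge\ \frac{\alpha-r}{\alpha+r}\cdot\Omega_P(f).
\]
\end{lemma}

\begin{proof}
Fix $\ell$.
Let $a,b$ be the masses of $A_\ell(f),B_\ell(f)$ under $P$, and let $a',b'$ be their masses under $Q$.
As $a'\ge\alpha-r>0$, both performances $q:=a/(a+b)$ and $t:=a'/(a'+b')$ are defined and lie in $(0,1]$.
Since $(1-t)a'=tb'$,
\[
a\Big(1-\frac tq\Big)\ =\ (1-t)\,a-t\,b\ =\ (1-t)(a-a')+t\,(b'-b).
\]
The right-hand side is a convex combination of two numbers in $[-r,r]$.
Hence $1-r/\alpha\le t/q\le 1+r/\alpha$ in every group.
Apply the lower bound to $\min_\ell q_\ell^Q(f)$ and the upper bound to $\max_\ell q_\ell^Q(f)$.
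\end{proof}

\subsection{Step 2: Applying the Comparison in Both Directions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:close}, we may assume that $\cD$ and $\hD$ are $r$-close.

\smallskip\noindent\emph{From $\cD$ to $\hD$.}
Assumption~\ref{asmp} gives $\hD(A_\ell(f^\star))\ge\lambda-r$.
Lemma~\ref{lem:transfer} with $(P,Q,\alpha)=(\cD,\hD,\lambda)$ gives $\Omega_{\hD}(f^\star)\ge\kappa\tau\ge\kappa^2\tau$.
So $f^\star$ is feasible.
An optimum exists because $\Err_{\hD}$ takes finitely many values, and any optimum satisfies
\[
\Err_\cD(\fET)\le\Err_{\hD}(\fET)+r\le\Err_{\hD}(f^\star)+r\le\Err_\cD(f^\star)+2r.
\]

\noindent\emph{From $\hD$ to $\cD$.}
Since $\fET$ is feasible and $\lambda-r>r$, Lemma~\ref{lem:transfer} applies with $(P,Q,\alpha)=(\hD,\cD,\lambda-r)$.
Using $\kappa\ge1-2r/\lambda>0$ and Bernoulli's inequality,
\begin{equation}\label{eq:fair}
\Omega_\cD(\fET)\ \ge\ \Big(1-\frac{2r}{\lambda}\Big)\kappa^2\tau\ \ge\ \Big(1-\frac{2r}{\lambda}\Big)^3\tau\ \ge\ \tau-\frac{6r\tau}{\lambda}.
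\end{equation}
This proves \eqref{eq:guarantee}.
For the last assertion, \eqref{eq:Delta} and $\lambda,\tau\le1$ give $r<\lambda/2$, $2r\le 2\eta+m\le\eps$, and $6r\tau/\lambda\le6\eta\tau/\lambda+m\le\nu$.
\end{proof}

\section{Extensions of Theoretical Results}

The proof showed that $\Omega_{\hD}(f^\star)\ge\kappa\tau$, which is more than Program~\eqref{prog} demands.
The program can therefore be tightened at no cost in the accuracy guarantee.

\begin{corollary}[\bf Removing the square]\label{cor:nosquare}
Replace $\kappa^2$ by $\kappa$ in Program~\eqref{prog}.
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\delta$, the program is feasible and each optimal solution has excess error at most $2r$ and fairness at least $\tau-4r\tau/\lambda$ on $\cD$.
\end{corollary}

\begin{proof}
The classifier $f^\star$ remains feasible, and \eqref{eq:fair} now has two factors of $1-2r/\lambda$ in place of three.
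\end{proof}

\noindent
Taking $\Delta$ small, this achieves any $\nu>4\eta\tau/\lambda$.
The refined program of \cite[Theorem~7.4]{CMV} is shown there to achieve $\nu>\tau\big(1-s+4\eta/(\lambda-2\eta)\big)$, where $s\in[0,1]$ is the value of an auxiliary optimization problem.
That result also requires $2p$ group statistics of $f^\star$, and classifiers that ignore the protected attribute.

\begin{remark}[\bf Nasty noise and multiple constraints]
Two further extensions from \cite{CMV} follow with the improved constants.
Lemma~\ref{lem:close} uses only that at most $\eta N$ samples change, so the adversary may rewrite their features and labels too.
Next, suppose $k$ metrics are imposed on attributes with $p_1,\dots,p_k$ values.
Let $f^\star$ be optimal subject to all of them and satisfy Assumption~\ref{asmp} for each, and include the constraints of Program~\eqref{prog} for each.
Then Lemma~\ref{lem:close} holds for all metrics at once with $p$ replaced by $p_1+\dots+p_k$, and Lemma~\ref{lem:transfer} applies to each metric separately.
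\end{remark}

\section{Limitations and Conclusion}

The main theorem of \cite{CMV} follows from uniform convergence and one elementary inequality, used twice.
As in the original, the guarantee is statistical: it concerns exact solutions of a program that is nonconvex in general, and the learner must know $\eta$ and $\lambda$.
We do not revisit the impossibility results of \cite{CMV}, and we do not claim that the constant $4$ in Corollary~\ref{cor:nosquare} is the best that any learner can achieve.

\end{document}
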